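# Linear Convergence of a Regularized Newton Method for Smooth Convex Problems under Error Bounds of Order Less Than Seven

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact regularized Newton method of Li, Fukushima, Qi and Yamashita converges quadratically under a Lipschitzian local error bound. We determine how far that bound can be weakened before linear convergence is lost. Suppose that the convex objective $f$ is $C^\infty$ near a point of the solution set $X$, and that $\|\nabla f(x)\|\ge m\,\mathrm{dist}(x,X)^\gamma$ there for some $m>0$ and $\gamma<7$. We prove that the unmodified method, with its backtracking line search, converges locally R-linearly, even if the solutions are not isolated. It converges R-linearly from every starting point on every convex polynomial of degree at most six that has a minimizer. Both limits are sharp: on a convex polynomial of degree eight with $\gamma=7$, some starting points give an error of order $k^{-3}$. Among the regularization parameters $C\|\nabla f\|^\delta$ with $0<\delta\le1$, only the original choice $\delta=1$ has this guarantee.

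## 1 Introduction

Let $f:R^n\to R$ be convex and twice continuously differentiable, with gradient $g$ and Hessian $G$. We consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

whose solution set $X$ is assumed to be nonempty. Li, Fukushima, Qi and Yamashita [6] proposed the following method, in which $g_k=g(x_k)$ and $G_k=G(x_k)$.

**Globalized Inexact Regularized Newton Method (GIRM).** Fix $C>0$, $\alpha\in[0,1)$, $\sigma,\rho\in(0,1)$ and $x_0\in R^n$.

**Step 1:** Stop if $g_k=0$. Otherwise put $\mu_k=C\|g_k\|$ and take any $d_k$ such that

$$(G_k+\mu_kI)d_k+g_k=r_k,\qquad \|r_k\|\le\alpha\mu_k\|d_k\|. \tag{1.2}$$

**Step 2:** Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\lambda d_k)\le f(x_k)+\sigma\lambda g_k^Td_k. \tag{1.3}$$

**Step 3:** Put $x_{k+1}=x_k+\lambda_kd_k$ and repeat.

The local analysis in [6] rests on the case $\gamma=1$ of the next condition.

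**Definition 1.1** *We say that $\|g(x)\|$ provides a local error bound of order $\gamma\ge1$ near $\bar x\in X$ if, for some $m>0$ and all $x$ near $\bar x$,*

$$\|g(x)\|\ge m\,\mathrm{dist}(x,X)^\gamma. \tag{1.4}$$

If $\gamma=1$, $G$ is Lipschitz continuous and $\sigma<1/2$, then GIRM eventually takes unit steps and converges quadratically [6]. In the introductory example of [6], however, $X$ is a segment at whose endpoints the best order is $\gamma=3$. Quadratic convergence cannot be expected in such a situation, but linear convergence is plausible. Indeed, for $f(z)=z^{2q}$ with $q\ge2$, the parameter $\mu$ is of order $|z|^{2q-1}$ and is negligible against $f''(z)$. GIRM then behaves like Newton's method and converges linearly, however large $q$ is. We therefore ask: *for which orders $\gamma$ does GIRM converge linearly on all smooth convex functions?*

Earlier results do not answer this question. Superlinear convergence of regularized and proximal Newton methods under (1.4) has been obtained only for orders $\gamma<2$; see Mordukhovich, Yuan, Zeng and Zhang [9], Liu, Pan, Wu and Yang [7], and Lee and Wright [5]. Those results need little smoothness. For a $C^\infty$ convex function, however, any order below three implies order one, as Lemma 2.1 shows. Doikov, Mishchenko and Nesterov [3] adapt the constant $C$ and obtain a linear rate under a form of uniform convexity of degree at most four. Their bounds for higher degrees are sublinear. Davis, Drusvyatskiy and Jiang [2], and Davis and Drusvyatskiy [1], prove nearly linear convergence of adaptive gradient methods under fourth-order growth, which corresponds to $\gamma=3$. Higher degeneracy can be treated by tensor methods, which use higher derivatives [12]. The classical theory of Newton's method at singular solutions [4] assumes a regularity condition on the singularity and restricts the starting point to a starlike domain.

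We work under the following hypothesis.

**Assumption A** *The function $f$ is $C^\infty$ near $\bar x\in X$, and $\|g(x)\|$ provides a local error bound of some order $\gamma<7$ near $\bar x$.*

Our results hold for all values of the parameters of the method.

- Under Assumption A, GIRM converges R-linearly from every point near $\bar x$, however the inexact directions are chosen (Theorem 4.2).
- It converges R-linearly from every starting point if $f$ is a convex polynomial of degree at most six with a minimizer (Corollary 4.3).
- Both statements fail for a convex polynomial of degree eight with $\gamma=7$ (Theorem 5.2(i)).
- Both fail if $\mu_k=C\|g_k\|^\delta$ with $0<\delta<1$ (Theorem 5.2(ii)). This includes the exponent $1/2$ used in [8].

The main difficulty is that, unlike in [6], the stepsizes have no positive lower bound near $\bar x$. For $f(y,z)=y^4+(y+z)^6$, the exact direction at $(0,z)$ is $-(z/10)(1+o(1))(1,1)$ as $z\to0$. A decrease of $f$ forces $\lambda=O(|z|^{1/2})$, so the ratio of successive function values tends to one. We use an inequality for convex quartic forms to show that such short steps cannot occur $(n+1)^2$ times in a row.

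Section 2 describes the local structure of $f$, and Section 3 analyzes one iteration. Linear convergence is proved in Section 4 and its sharpness in Section 5.

## 2 Preliminaries

In Sections 2–4 we normalize $\bar x=0$ and $f(0)=0$. The notation $a\lesssim b$ means $a\le Kb$ near $0$, where $K$ depends only on $f$ and the parameters of GIRM. The symbol $O(\cdot)$ has the same uniformity, and $a\asymp b$ means $a\lesssim b\lesssim a$. We write $|\cdot|$ for the Euclidean norm of a block of coordinates. A monomial in blocks $u,y,z$ has *type* $(i,j,l)$ if these are its degrees in the three blocks.

The subspaces in the first lemma come from Schulz's description [11] of convex functions of finite type. The use of convexity to exclude coupling terms appears, for cubic terms, in [1, Lemma 3.1].

**Lemma 2.1** *Suppose that Assumption A holds, or that $f$ is a polynomial of degree at most six. Then there is an orthogonal decomposition $R^n=U\oplus Y\oplus Z\oplus W$, with coordinates $x=(u,y,z,w)$, such that the following hold near $0$.*

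*(i) The set $X$ coincides with $W$, and $f(x)\asymp|u|^2+|y|^4+|z|^6$.*

*(ii) We have $f=f_1+f_2+f_3+f_4$. Each $f_i$ is a finite sum of terms $a(x)M(u,y,z)$, where $a$ is $C^\infty$ and $M$ is a monomial of the following type:*

$$f_1:(2,0,0),\qquad f_2:(1,3,0)\text{ or }(1,j,4-j),\qquad f_3:(0,4,0),\qquad f_4:(0,j,6-j). \tag{2.1}$$

**Proof** Let $E_j=\{h: f(th)=O(|t|^j)\text{ as }t\to0\}$. Since $f$ is convex and nonnegative, $E_j$ is a subspace. Since $f$ is smooth and nonnegative, $E_2=R^n$ and $E_{2j-1}=E_{2j}$. Put

$$U=E_4^\perp,\qquad Y=E_4\cap E_6^\perp,\qquad Z=E_6\cap E_8^\perp,\qquad W=E_8.$$

If $h\in X$, then $f(th)=0$ on $[0,1]$, so $X\subset W$. In the polynomial case $f$ vanishes on $W$, and hence $X=W$.

Under Assumption A, let $x$ be near $0$ with $t=\mathrm{dist}(x,X)>0$. Let $x'$ minimize $f$ on the closed ball of radius $t/2$ about $x$. Then $g(x')$ is a positive multiple of $x-x'$, so

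$$f(x)\ge f(x')+\|g(x')\|\,t/2\ge m(t/2)^{\gamma+1}.$$

As $\gamma+1<8$, every $h\in W$ satisfies $\mathrm{dist}(th,X)=o(t)$ as $t\downarrow0$. No nonzero $h\in W$ can therefore satisfy $h^Tx\le0$ for all $x\in X$. Thus $0$ is interior to $X$ relative to $W$.

In both cases, convexity now gives

$$f(x)\le\tfrac14\big(f(4u)+f(4y)+f(4z)+f(4w)\big)\lesssim|u|^2+|y|^4+|z|^6.$$

Fix a small $w$. Since $f(t^6u,t^3y,t^2z,w)=O(t^{12})$, the Taylor series of $f$ in $(u,y,z)$ contains only types with $6i+3j+2l\ge12$. Such a monomial is divisible by one listed in (2.1), unless its type is one of

$$(1,2,0),\quad(1,2,1),\quad(0,2,3),\quad(1,0,3),\quad(1,1,2),\quad(0,3,2).$$

We exclude these six types. In the positive semidefinite matrix $G_{yy}(t^2u,0,tz,w)$, the first type gives the coefficient of $t^2$, the next two give that of $t^3$, and the rest is $O(t^4)$. The coefficient of $t^2$ is positive semidefinite and linear in $u$, so it vanishes. The coefficient of $t^3$ then vanishes because $t$ can have either sign. In $G_{zz}(t^2u,ty,tz,w)$, the last three types give the coefficient of $t^3$ and the rest is $O(t^4)$, so these types are absent too. Every monomial of degree six is divisible by one listed in (2.1). Hence Taylor's formula with integral remainder proves (ii).

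The only types in (2.1) with $6i+3j+2l=12$ are $(2,0,0)$, $(0,4,0)$ and $(0,0,6)$. Consequently

$$f(x)=Q(u)+P_0(y)+R(z)+o(|u|^2+|y|^4+|z|^6)\qquad(x\to0),$$

where $Q,P_0,R$ are forms of degrees $2,4,6$. They are positive away from the origin by the definitions of $U,Y,Z$. This proves (i). □

By (i) and convexity, a convex polynomial of degree at most six satisfies Assumption A with $\gamma=5$ at every solution. Assumption A is in force from here through Theorem 4.2.

For small $w$, define

$$P_w(y)=\lim_{t\to0}t^{-4}f(0,ty,0,w),\qquad H_w(y)=\nabla^2P_w(y).$$

The form $P_w$ is obtained from $f_3$ by freezing its coefficients at $(0,0,0,w)$. It is convex, it satisfies $P_w(y)\asymp|y|^4$, and $H_w(y)y=3\nabla P_w(y)$. For $x\notin X$ near $0$, put

$$s=f(x)^{1/6},\qquad \mu=C\|g(x)\|,\qquad \zeta=|u|+s^4.$$

Lemma 2.1(i) gives

$$|u|\lesssim s^3,\qquad |y|\lesssim s^{3/2},\qquad |z|\lesssim s. \tag{2.2}$$

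The subscript $p$ will denote the combined block $(y,z,w)$.

**Lemma 2.2** *Near $0$, the matrix $G_{uu}$ is uniformly positive definite, and*

$$g_u=G_{uu}u+O(s^4),\qquad G_{up}=O(s^3), \tag{2.3}$$

$$g_p=(\nabla P_w(y),0,0)+O(s^5),\qquad G_{pp}=\mathrm{diag}(H_w(y),0,0)+O(s^4), \tag{2.4}$$

$$s^5+|y|^3\lesssim\mu,\qquad \mu+s^4\asymp\zeta. \tag{2.5}$$

*Moreover, at the points $(u,ty,z,w)$ with $0\le t\le2$,*

$$\nabla_p(f_1+f_2)=O(s^6),\qquad \nabla^2_{pp}(f_1+f_2)=O(\mu), \tag{2.6}$$

*where $s$ and $\mu$ are the values at $x$.*

**Proof** We have $G_{uu}(0)=\nabla^2Q\succ0$. In each term of $f_2$, the monomial factor in $(y,z)$ is $O(s^4)$, its gradient is $O(s^3)$, and its Hessian is $O(|y|+s^2)$. Thus the two quantities in (2.6) are $O(s^6)$ and $O(|u||y|+s^5)$.

Freezing the coefficients of $f_3$ changes its gradient by $O(s|y|^3)$ and its Hessian by $O(s|y|^2)$. The gradient and Hessian of $f_4$ are $O(s^5)$ and $O(s^4)$. Finally, $\nabla_uf_1=(\nabla_{uu}^2f_1)u+O(|u|^2)$ and $\nabla^2_{up}f_1=O(|u|)$. With (2.2), these estimates give (2.3) and (2.4), and hence $\mu+s^4\asymp\zeta$.

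By convexity,

$$g^T(u,y,z,0)\ge f(x)-f(0,0,0,w)=s^6. \tag{2.7}$$

Thus $\mu\gtrsim s^5$, and (2.4) then gives $\mu\gtrsim|y|^3$. Lastly, $|u||y|\lesssim(\mu+s^4)s^{3/2}\lesssim\mu$, which proves (2.6). □

The next lemma says that a move along a nearly flat direction of a convex quartic form retains a fixed part of the old curvature and adds new curvature.

**Lemma 2.3** *Let $P$ be a convex quartic form with Hessian $H$. For all $y,v,h$,*

$$h^TH(y+v)h\ge\tfrac12h^T\big(H(y)+H(v)\big)h-\big(12P(h)\,v^TH(y)v\big)^{1/2}.$$

**Proof** Write $P(y)=T(y,y,y,y)$ with $T$ symmetric and multilinear, so that $h^TH(y)h=12T(y,y,h,h)$. Convexity gives $T(y+th,y+th,v+th,v+th)\ge0$. Averaging over $t$ and $-t$ yields

$$T(y,y,v,v)+t^2\big[T(y,y,h,h)+T(v,v,h,h)+4T(y,v,h,h)\big]+t^4P(h)\ge0.$$

The bracket is therefore at least $-2\big(P(h)T(y,y,v,v)\big)^{1/2}$. It also equals $2T(y+v,y+v,h,h)-T(y,y,h,h)-T(v,v,h,h)$. Multiplication by six gives the result. □

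## 3 Local Properties of the Direction and the Stepsize

Fix $x\notin X$ near $0$, and let $d$ and $r$ satisfy (1.2) at $x$. Put

$$\|h\|_x^2=h^T(G+\mu I)h,\qquad \nu=(-g^Td)^{1/2}.$$

From (1.2) we obtain, for every $h$,

$$(1-\alpha)\|d\|_x^2\le\nu^2,\qquad |g^Th|\le2\|d\|_x\|h\|_x\lesssim\nu\|h\|_x. \tag{3.1}$$

**Lemma 3.1** *We have $\|d\|\lesssim s$ and $|d_u+u|\lesssim s^4$.*

**Proof** We compare $-d$ with the vector $D=(u,y/3,z/5,0)$ suggested by Euler's identity. Put $e=g-GD$. We claim that

$$|e^Tb|\lesssim s\sqrt\mu\,\|b\|_x\qquad\text{for all }b. \tag{3.2}$$

Since $\|Gb\|\lesssim\|b\|_x$, (2.3) and (2.5) give $|b_u|\lesssim\|b\|_x+s^3\|b\|\lesssim\|b\|_x$. They also give $|e_u|\lesssim s^4\lesssim s\sqrt\mu$. It therefore suffices to prove (3.2) when $b_u=0$.

Consider $e_p=g_p-G_{pp}D_p-G_{pu}u$. The last term is $O(s^6)=O(s\mu)$. By (2.6), $f_1$ and $f_2$ contribute $O(s\mu)$ to $g_p-G_{pp}D_p$. For $f_3$, the terms in which no derivative falls on a coefficient cancel by Euler's identity, and the others are $O(s|y|^3)=O(s\mu)$. In the same way,

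$$\nabla_pf_4-\tfrac15\nabla^2_{pp}f_4\cdot(y,z,0)=O(s^6).$$

Let $B=G_{pp}(0,0,z,w)=\nabla^2_{pp}f_4(0,0,z,w)$. Then $B\succeq0$, $\|B\|\lesssim s^4$, and

$$\nabla^2_{pp}f_4(u,ty,z,w)=B+O(s^3|y|+s^7)\qquad(0\le t\le2). \tag{3.3}$$

Since $s^3|y|^2\lesssim s^6$, we obtain $e_p=-\frac2{15}B\cdot(y,0,0)+O(s\mu)$. The Cauchy–Schwarz inequality for $B$ gives

$$|e^Tb|\lesssim s^2|y|\,(b_p^TBb_p)^{1/2}+s\mu\|b\|. \tag{3.4}$$

Next, $\nabla^2_{pp}f_3(u,ty,z,w)=t^2B'+O(|y|^3)$ for a matrix $B'$ independent of $t$. By (2.5), (2.6) and (3.3),

$$G_{pp}(u,ty,z,w)=B+t^2B'+O(\mu+s^3|y|)\qquad(t=1,2).$$

Eliminating $B'$ and using $G_{pp}(u,2y,z,w)\succeq0$, we get

$$3B\preceq4G_{pp}(x)+O(\mu+s^3|y|)I.$$

Substitution in (3.4) yields

$$|e^Tb|\lesssim s^2|y|\,\|b\|_x+s\,(s^5|y|^3)^{1/2}\|b\|+s\mu\|b\|.$$

By (2.2) and (2.5), $s|y|\lesssim\sqrt\mu$ and $s^5|y|^3\lesssim\mu^2$. This proves (3.2).

Now take $b=d+D$. Then $(G+\mu I)b=r+\mu D-e$ and $\|D\|\lesssim s$. Therefore

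$$\|b\|_x^2\le\alpha\|b\|_x^2+O(s\sqrt\mu\,\|b\|_x).$$

Hence $\sqrt\mu\|b\|\le\|b\|_x\lesssim s\sqrt\mu$, and so $\|d\|\lesssim s$. Since $\mu\lesssim s^3$, the $u$-block of (1.2) and (2.3) give $G_{uu}(d_u+u)=O(s^4)$. □

We introduce two further scales:

$$\kappa=s^{5/3},\qquad \omega=\big(|u|^2+|y|^4+s^{10}/\zeta\big)^{1/4}.$$

Distinguishing the cases $|u|\ge\kappa^2$ and $|u|<\kappa^2$, and using (2.2) and (2.5), we find

$$\kappa^4\lesssim|u|^2+s^{10}/\zeta\le\omega^4\lesssim s^6,\qquad \mu\lesssim\zeta\lesssim\omega^2. \tag{3.5}$$

**Lemma 3.2** *(i) There is a constant $K_0\ge1$ such that $\|d\|\ge K_0\omega$ implies*

$$\zeta\|d\|\lesssim s^5,\qquad |H_w(y)(d_y+y/3)|\lesssim s^5.$$

*(ii) In all cases, $s^5\|d\|\lesssim\omega^4$ and $\nu^2\asymp\omega^4$.*

**Proof** Let $c=(0,d_y+y/3,d_z,d_w)$. Lemma 3.1 gives $\|c-d\|\lesssim\omega$. By (2.3), (2.4) and Lemma 3.1, the $p$-block of (1.2) reads

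$$(H_w(y)c_y,0,0)=(r-\mu d)_p+O(s^5). \tag{3.6}$$

Multiplying by $c_p$ and using $H_w(y)\succeq0$, we get

$$(1-\alpha)\mu\|d\|^2\le2\mu\|d\|\|c-d\|+O(s^5\|c\|).$$

If $\|d\|\ge K_0\omega$ with $K_0$ large, this gives $\mu\|d\|\lesssim s^5$. Since also $s^4\|d\|\lesssim s^5$, statement (i) follows from (2.5) and (3.6).

Recall that $s^5=\kappa^3\lesssim\omega^3$. Whether or not $\|d\|\ge K_0\omega$, statement (i) and (3.5) give $s^5\|d\|\lesssim\omega^4$ and $\mu\|d\|\lesssim\omega^3$. Hence $|H_w(y)d_y|\lesssim\omega^3$ by (3.6). As $|g_u|+|d_u|\lesssim\zeta$, it follows that

$$\nu^2=-g_u^Td_u-\tfrac13y^TH_w(y)d_y+O(s^5\|d\|)\lesssim\omega^4.$$

For the reverse bound, we apply (3.1) to three vectors. First let $h=(u,y,z,0)$. Then $\|h\|_x^2\lesssim s^2\zeta$, so (2.7) gives $s^{10}/\zeta\lesssim\nu^2$. In particular, $s^4\lesssim\nu$.

Next, $h=g$ gives $\mu\lesssim\nu$. Thus $|u|\le\zeta\lesssim\nu$, and $\kappa^4\lesssim\nu^2$ by (3.5).

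Finally, let $h=(0,y,0,0)$. Then $g^Th=4P_w(y)+O(\kappa^3|y|)$ and $\|h\|_x^2\lesssim|y|^4+\nu|y|^2$. Hence $|y|^4\lesssim\nu|y|^2+\nu^{3/2}|y|$, which implies $|y|^4\lesssim\nu^2$. Together these bounds give $\omega^4\lesssim\nu^2$. □

We now show that a small stepsize is always caused by the quartic block $y$. The proof uses the principle, familiar from [10], that the third derivative of a convex function is controlled by the second and the fourth.

**Lemma 3.3** *There is a constant $\bar\lambda>0$ such that, if the stepsize $\lambda$ at $x$ is at most $\bar\lambda$, then $v=\lambda(d_y+y/3)$ satisfies*

$$|v|^4\asymp\lambda\omega^4,\qquad \kappa\lesssim|v|\lesssim\lambda s,\qquad |H_w(y)v|\lesssim\lambda\kappa^3.$$

**Proof** The function $\Delta(t)=f(x+td)-f(x)+t\nu^2$ is convex and nonnegative, with $\Delta(0)=0$. By (3.1) and Lemma 3.2, $\Delta''(0)\lesssim\omega^4$.

Put $\ell=\omega+|d_y|$. For $|t|\le1$, the $u$-, $y$- and $z$-blocks of both $x+td$ and $d$ are $O(\omega^2)$, $O(\ell)$ and $O(s)$, respectively, and $\ell\lesssim s$. By the product rule, the contributions to $\Delta^{(4)}(t)$ as $x\to0$ are:

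- $O(\omega^4)$ from $f_1$;
- $O(\omega^2(\ell^3+s^4))=O(\omega^4+\ell^6)$ from $f_2$;
- $24P_0(d_y)+o(\ell^4)$ from $f_3$;
- $O(s^2\|d\|^4)=O(s^5\|d\|)=O(\omega^4)$ from $f_4$.

Thus, uniformly for $|t|\le1$,

$$\Delta^{(4)}(t)=24P_0(d_y)+o(|d_y|^4)+O(\omega^4). \tag{3.7}$$

If $\lambda<1$, the trial stepsize $t=\lambda/\rho$ violates (1.3). Hence

$$(1-\sigma)t\nu^2<\Delta(t)\le\Delta(t)+\Delta(-t)\lesssim t^2\omega^4+t^4|d_y|^4.$$

For small $\lambda$, this gives $\omega^4\lesssim\lambda^3|d_y|^4$.

On the other hand, $0\le\Delta\le\lambda\nu^2$ on $[0,\lambda]$, because $\lambda$ is accepted. The fourth difference of $\Delta$ on this interval with spacing $\lambda/4$ is therefore at most $8\lambda\nu^2$. It equals $(\lambda/4)^4\Delta^{(4)}(t)$ for some $t\in[0,\lambda]$, so (3.7) gives the reverse bound. We conclude that

$$\lambda^3|d_y|^4\asymp\omega^4.$$

If $\bar\lambda$ is small enough, then $|d_y|\ge K_0\omega\ge|y|$. Hence $|v|\asymp\lambda|d_y|\lesssim\lambda s$ and $|v|^4\asymp\lambda\omega^4$. Lemma 3.2(ii) gives $|v|^3\asymp\omega^4/|d_y|\gtrsim\kappa^3$. The last assertion follows from Lemma 3.2(i). □

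## 4 Linear Convergence of the Globalized Method

The following lemma takes the place of the eventual acceptance of the unit stepsize in [6, Theorem 4.4].

**Lemma 4.1** *Let $N=(n+1)^2$. There are a neighborhood of $0$ and a constant $\lambda_*>0$ such that any $N$ consecutive iterations of GIRM starting in this neighborhood include one with stepsize at least $\lambda_*$.*

**Proof** Otherwise there is a sequence of strings of iterates $x_0,\dots,x_N$ along which $x_0\to0$ and $\max_{j<N}\lambda_j\to0$. We suppress the index of the string, and all limits refer to this sequence. By Lemma 3.1, every $x_j$ tends to $0$, so Lemma 3.3 applies at each step. Its vectors $v_j$ satisfy

$$y_{j+1}=(1-\lambda_j/3)y_j+v_j. \tag{4.1}$$

Convexity and $\nu_j^2\lesssim s_j^6$ give

$$f(x_j)\ge f(x_{j+1})\ge f(x_j)-\lambda_j\nu_j^2=(1-o(1))f(x_j).$$

Also $|u_{j+1}-u_j|=o(\zeta_j)$ and $|y_{j+1}-y_j|=o(\omega_j)$. Hence $s_j/s_0\to1$ and $\omega_j/\omega_0\to1$. Write $s,\kappa,\omega$ for the values at $x_0$, and put $H=H_{w_0}$.

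Since $|w_j-w_0|\lesssim s$, we have $H_{w_j}(y_j)-H(y_j)=O(s^4)$. Moreover, $s^4|v_j|\lesssim\lambda_j\kappa^3$. Lemma 3.3 therefore gives

$$\kappa\lesssim|v_j|=o(\omega),\qquad \varepsilon_j^2:=v_j^TH(y_j)v_j\lesssim\lambda_j\kappa^3|v_j|\asymp\frac{\kappa^3|v_j|^5}{\omega^4}, \tag{4.2}$$

where $\varepsilon_j\ge0$. In particular, $\kappa=o(\omega)$.

*Claim.* Let $J\subset\{0,\dots,N-1\}$ be a fixed set of consecutive indices, and put $\varepsilon=\max_{j\in J}\varepsilon_j$. If $J'\subset J$ is fixed and $\varepsilon=o(|v_i|^2)$ for every $i\in J'$, then $J'$ has at most $n$ elements.

To prove the claim, apply Lemma 2.3 to (4.1). This gives

$$H(y_{j+1})\succeq\tfrac14\big(H(y_j)+H(v_j)\big)-O(\varepsilon)I\qquad(j\in J).$$

By iteration, $H(y_j)\succeq4^{-N}H(v_i)-O(\varepsilon)I$ whenever $i<j$ belong to $J$. Put $\hat v_i=v_i/|v_i|$. For $i<j$ in $J'$, we obtain

$$|v_i|^2\,\hat v_j^TH(\hat v_i)\hat v_j\lesssim\varepsilon_j^2/|v_j|^2+\varepsilon\lesssim\varepsilon=o(|v_i|^2).$$

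Pass to a subsequence on which $\hat v_i\to h_i$ for all $i\in J'$. Then $h_j^TH_0(h_i)h_j=0$ for $i<j$. This expression is symmetric in $i$ and $j$, and $H_0(h_i)\succeq0$. Hence $H_0(h_i)h_j=0$ for all $i\ne j$ in $J'$. But $h_i^TH_0(h_i)h_i=12P_0(h_i)>0$. The vectors $h_i$ are therefore linearly independent, which proves the claim.

Call $j$ *large* if $|v_j|^2\ge\kappa\omega$, and *small* otherwise. After passing to a subsequence, this classification is the same in every string. By (4.2), every $j$ satisfies

$$\varepsilon_j^2\lesssim\kappa^3\omega=o(\kappa^2\omega^2).$$

The claim with $J=\{0,\dots,N-1\}$ shows that at most $n$ indices are large. For a small index, (4.2) gives

$$\varepsilon_j^2\lesssim\kappa^4(\kappa/\omega)^{3/2}=o(\kappa^4).$$

Since $|v_i|\gtrsim\kappa$, the claim with $J'=J$ shows that at most $n$ consecutive indices are small. Thus $N\le n+(n+1)n<(n+1)^2$, a contradiction. □

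**Theorem 4.2** *Suppose that $f$ is convex and Assumption A holds. For any parameters of GIRM, there are a neighborhood $\Omega$ of $\bar x$ and constants $K>0$ and $\theta\in(0,1)$ with the following property. Every run of GIRM with $x_0\in\Omega$ either stops at a solution or converges to some $x^*\in X$ with*

$$\|x_k-x^*\|\le K\theta^k\qquad(k\ge0).$$

*In particular, every run having $\bar x$ as an accumulation point converges to $\bar x$ R-linearly.*

**Proof** Let $x_+=x+\lambda d$ be a step from a point near $0$. By (1.3) and Lemma 3.2, $f(x)-f(x_+)\gtrsim\lambda s^{10}/\zeta$. Together with Lemma 3.1 and the concavity of $t^{2/3}$, this gives constants $K_1,c_1>0$ such that

$$|u_+|\le(1-\lambda)|u|+K_1\lambda s^4,\qquad s_+^4\le s^4-c_1\lambda s^8/\zeta.$$

Choose $L\ge1$ with $2Lc_1\ge(K_1+1)^2$, and define

$$V(x)=|u|+Lf(x)^{2/3}.$$

The arithmetic–geometric mean inequality gives $\zeta/2+Lc_1s^8/\zeta\ge(K_1+1)s^4$. Therefore

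$$V(x)-V(x_+)\ge\lambda\Big(\zeta-(K_1+1)s^4+\frac{Lc_1s^8}{\zeta}\Big)\ge\frac{\lambda\zeta}2\ge\frac{\lambda}{2L}V(x). \tag{4.3}$$

Using Lemma 3.1 again, we get

$$\|x_+-x\|\lesssim\lambda V(x)^{1/4}\le8L\big(V(x)^{1/4}-V(x_+)^{1/4}\big). \tag{4.4}$$

The function $V$ is continuous and vanishes at $0$. If $x_0$ is close enough to $0$, then (4.4) and induction show that all iterates remain in the neighborhood where the preceding lemmas apply. If the run is infinite, (4.4) also shows that it has a limit $x^*$, with $\|x_k-x^*\|\lesssim V(x_k)^{1/4}$.

Finally, (4.3) and Lemma 4.1 give

$$V(x_{k+N})\le\Big(1-\frac{\lambda_*}{2L}\Big)V(x_k).$$

Hence $f(x^*)=0$ and the convergence is R-linear. The last assertion follows by restarting the run at an iterate in $\Omega$. □

**Corollary 4.3** *Let $f$ be convex with $X\neq\emptyset$. From every starting point, GIRM either stops at a solution or converges R-linearly to one, provided that one of the following holds.*

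*(i) The function $f$ is $C^\infty$, $X$ is bounded, and a local error bound of order less than seven holds near each solution.*

*(ii) The function $f$ is a polynomial of degree at most six.*

**Proof** In case (i), the initial level set is compact. In case (ii), the proof of Lemma 2.1 shows that $X=W$. By convexity, $f$ is then invariant under translations in $W$, and the level set is compact modulo these translations.

By (3.1), $\|d_k\|\le1/((1-\alpha)C)$. In both cases, $g$ and $G$ are bounded within this distance of the level set. With constants that now depend on $x_0$, (1.2) gives $\|d_k\|\gtrsim\|g_k\|$, while (1.3) and (3.1) give $\lambda_k\gtrsim\min\{1,\mu_k\}\gtrsim\mu_k$. Thus

$$f(x_k)-f(x_{k+1})\gtrsim\lambda_k\mu_k\|d_k\|^2\gtrsim\|g_k\|^4,$$

and $g_k\to0$ along an infinite run. A subsequence of the iterates therefore converges to a solution, after translations in $W$ in case (ii). These translations map runs of GIRM to runs of GIRM, so Theorem 4.2 applies. □

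## 5 Sharpness of the Order and of the Regularization Parameter

For $q\in\{3,4\}$, consider the polynomial of degree $2q$ on $R^2$ given by

$$F(u,z)=u^2+u^2z^2+u^4+z^{2q}+\tfrac15uz^{q+1}. \tag{5.1}$$

Its valley $F_u=0$, a ravine in the terminology of [2], is curved. A step comparable to $z$ along the tangent of the valley creates a gradient of order $z^{q+1}$, while the curvature of $F$ along the valley is of order $z^{2q-2}$. For $q>3$, the regularization can thus dominate the curvature. We show that this can persist forever.

**Lemma 5.1** *The polynomial (5.1) is convex, its only minimizer is $0$, and a local error bound of order $2q-1$ holds there.*

**Proof** We have

$$F_{uu}=2+2z^2+12u^2,\qquad F_{uz}^2\le(4|uz|+|z|^q)^2\le17(u^2z^2+z^{2q}),$$

$$F_{zz}\ge2u^2+30z^{2q-2}-4|u||z|^{q-1}\ge u^2+26z^{2q-2}.$$

Hence

$$\det\nabla^2F\ge u^2(2-15z^2+312z^{2q-2})+35z^{2q}.$$

The bracket is clearly positive if $|z|\ge1$. If $|z|\le1$, the arithmetic–geometric mean inequality gives $2+312z^{2q-2}\ge1+1+312z^6\ge15z^2$. Thus $F$ is convex.

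Near $0$ we have $F\ge\frac12(u^2+z^{2q})$. The remaining assertions follow from this and $\|\nabla F(x)\|\|x\|\ge F(x)$. □

**Theorem 5.2** *Run GIRM with $r_k=0$ and $\mu_k=C\|g_k\|^\delta$, where $C>0$ and $\sigma,\rho\in(0,1)$ are arbitrary.*

*(i) Let $\delta=1$, and let $f$ be (5.1) with $q=4$. There are starting points arbitrarily close to $0$ for which every stepsize is one and $\|x_k\|\asymp k^{-3}$ as $k\to\infty$.*

*(ii) Let $0<\delta<1$. There are a convex polynomial of degree six with unique minimizer $0$, a number $\tau>0$, and starting points arbitrarily close to $0$ for which every stepsize is one and $\|x_k\|\asymp k^{-1/\tau}$.*

**Proof** We use the following fact twice. If small positive numbers $z_k$ satisfy $z_k-z_{k+1}\asymp z_k^{1+\tau}$ with $\tau>0$, then $z_{k+1}^{-\tau}-z_k^{-\tau}\asymp1$, and hence $z_k\asymp k^{-1/\tau}$.

If $\delta<4/5$, take $f(z)=z^6$. For small $z>0$ we have $-d\asymp z^{5-5\delta}=o(z)$, so the unit step satisfies (1.3). This gives (ii) with $\tau=4-5\delta$.

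In the remaining cases take $f=F$, with $q=4$ if $\delta=1$ and $q=3$ if $4/5\le\delta<1$. Put

$$\tau=\frac{2q-2-\delta(q+1)}{1+2\delta},\qquad \beta=q+1+2\tau.$$

Then $\tau=1/3$ in the first case and $0<\tau\le4/13$ in the second. In both cases,

$$\beta<2q-1,\qquad \delta\beta=2q-2-\tau.$$

Since $F_{uu}\ge2$, we may use $z$ and $\eta=F_u/z^\beta$ as coordinates on the half-plane $z>0$. The estimates below hold as $z\downarrow0$, uniformly for $\eta$ in any compact subset of $(0,\infty)$.

We have $u=O(z^{q+1})$, and consequently

$$F_z=2qz^{2q-1}(1+o(1)),\qquad F_{uz}=O(z^q),\qquad F_{zz}=O(z^{2q-2}).$$

Thus $F_z=o(F_u)$ and $\mu=C\eta^\delta z^{2q-2-\tau}(1+o(1))$. Eliminating $d_u$ from (1.2) gives

$$\Big(F_{zz}+\mu-\frac{F_{uz}^2}{F_{uu}+\mu}\Big)d_z=-F_z+\frac{F_{uz}F_u}{F_{uu}+\mu}.$$

It follows that

$$d_z=-\frac{2q}{C}\,\eta^{-\delta}z^{1+\tau}(1+o(1)),\qquad d_u=O(z^{q+1+\tau}). \tag{5.2}$$

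We have $-g^Td\ge\mu d_z^2\asymp z^{2q+\tau}$, whereas

$$F(x+d)-F(x)-g^Td=O(d_u^2+z^{2q-2}d_z^2)=O(z^{2q+2\tau}).$$

Hence the unit step is accepted.

The first row of (1.2) and Taylor's formula give

$$F_u(x+d)=-\mu d_u+12\tilde u\,d_u^2+4\tilde z\,d_ud_z+\Big(2\tilde u+\frac{q(q+1)}{10}\tilde z^{q-1}\Big)d_z^2,$$

where $(\tilde u,\tilde z)$ lies between $x$ and $x+d$. By (5.2), all terms except the one containing $\tilde z^{q-1}d_z^2$ are $o(z^\beta)$. Define $\eta_*>0$ by $\eta_*^{1+2\delta}=\frac{q(q+1)}{10}(2q/C)^2$. The new value $\eta_+$ then satisfies

$$\eta_+/\eta_*=(\eta/\eta_*)^{-2\delta}(1+o(1)). \tag{5.3}$$

For small $\bar z>0$, consider the strip

$$S=\{0<z\le\bar z,\ \ \eta_*/2\le\eta\le2\eta_*\}.$$

On $S$ the iteration is the continuous map $x\mapsto x+d$, and $0<z_+<z$. Since $2\delta>1$, (5.3) shows that it sends the side $\eta=\eta_*/2$ into $\{\eta>2\eta_*\}$ and the side $\eta=2\eta_*$ into $\{\eta<\eta_*/2\}$. Every path in $S$ joining the two sides therefore has a subpath whose image again lies in $S$ and joins the two sides.

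Apply this repeatedly, starting with the cross-section $z=z_0$ for any $z_0\le\bar z$. We obtain nested nonempty compact subintervals of that cross-section. The orbit of a point in their intersection stays in $S$. Along it, $\|x_k\|\asymp z_k$, and $z_k-z_{k+1}\asymp z_k^{1+\tau}$ by (5.2). This proves both statements. □

## 6 Concluding Remark

For $C^\infty$ convex functions, a local error bound of order $\gamma$ guarantees local R-linear convergence of GIRM exactly when $\gamma<7$. The parameter $\mu_k=C\|g_k\|$, chosen in [6] to obtain quadratic convergence, is the only member of the family $C\|g_k\|^\delta$, $0<\delta\le1$, that covers this whole range.

The rate in Theorem 4.2 depends on $f$ and is not explicit. The slow runs in Section 5 are worst-case examples, and we do not claim that the starting points found for (5.1) form a set of positive measure. We have not treated exponents $\delta>1$, nor objectives of low smoothness such as the piecewise polynomial example of [6] at its endpoints.
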